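# On the Information Velocity over a Tandem of Erasure Channels with One-Bit Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang showed that relays which repeat the last unerased bit attain the optimal information velocity (IV) over $k$ binary erasure links for messages of $k^\rho$ bits, $\rho<1/2$. Scarlett has since reached all sublinear message sizes on identical links, using unrestricted relays. We determine how far one can go when each relay stores only the bit it is transmitting and follows a predetermined schedule of update rules. The schedule and the slot counter are not counted as memory.

On identical links with fixed erasure probability $\epsilon$, such relays deliver $m$ bits with error probability below $\xi$ in time $k/(1-\epsilon)+O(\sqrt{kB}+B)$, where $B=m+\lceil\log_2(1/\xi)\rceil$. For small $\xi$, the order of the excess delay cannot be improved even with unlimited memory and global state information (GSI). Both bounds extend to heterogeneous links, the lower one when the erasure probabilities are bounded away from zero.

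We also prove two sharp limits on simpler relays over identical links. If only $D$ relays may do anything other than repeat the last unerased bit, and $2^{-m}\le\xi\to0$, the optimal IV is attainable exactly when $m=o(\sqrt{k(D+1)})$. If all relays use the same time-invariant one-bit rule, it requires $m=o(\sqrt k)$.

## I. Introduction

The information velocity of a tandem network is the number of hops per time slot that a message can cross reliably as the network grows [2]. Rajagopalan and Schulman [3] proved it positive for binary symmetric channels. Ling and Scarlett [4] gave a simpler protocol, in which sparse relays decode increasingly long blocks.

For binary erasure channels (BECs), Chen and Wang [1] found that very simple relays go a long way. In their bit-separation scheme each relay is a *latch*: it stores and forwards the last unerased bit. This attains the optimal IV for $m=\Theta(k^\rho)$, $\rho<1/2$, provided that $\log(1/\xi)=o(k^{1-2\rho})$ and the erasure probabilities are bounded away from one. For larger messages they use queues and GSI.

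Scarlett [5] then showed that, on identical discrete memoryless channels, the single-bit velocity is attained without GSI whenever $m+\log(1/\xi)=o(k)$. That result is first order, does not cover heterogeneous links, and places no restriction on the relays. Memory restrictions have been studied mainly for throughput. On long lines, the block and batched codes of [6], [7] obtain a constant rate with buffers of $O(\log k)$ bits, and a rate of order $1/\log k$ with a bounded data buffer and a counter.

In this work we show that the single bit of memory used in [1] is enough. With a suitable schedule, one-bit relays match relays with GSI and unlimited memory, up to a constant factor in the excess delay. When the erasure probabilities are bounded away from zero, this replaces the three restrictions of [1] by one necessary and sufficient condition. We also determine how many relays must be more than latches, and we show that no common time-invariant one-bit rule gets past $\sqrt k$.

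The scheme uses bit separation over short stretches of latches. Between two stretches, a pair of relays applies one layer of Boolean gates to the passing stream. The tandem thus becomes a noisy one-dimensional computer whose memory is the set of bits in flight. We run an error-correcting program on this computer, so that no individual relay has to decode.

*Remark 1.1:* The wave-front analysis and the queueing description of the GSI scheme come from [1]. Reliable one-dimensional storage by hierarchical simulation goes back to Cirel'son [8] and Gács [9], and a constant-rate quantum version is given by Gidney and Bergamaschi [10]. We need a constant rate together with a failure probability exponentially small in the number of cells, and we prove this from scratch. The proof uses von Neumann's majority bundles [11], orthogonal Latin square codes [12], planar crossovers [13], and the familiar device of repeating an agreement step until one repetition must be fault-free.

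## II. Problem Formulation and Preliminaries

We use the model of [1]. For $0\le i<k$, link $i$ is a $\mathrm{BEC}(\epsilon_i)$ from node $i$ to node $i+1$, with $0<\epsilon_i<1$. In slot $n\ge1$ its input is $X_i[n]\in\{0,1\}$, its output is $Y_i[n]\in\{0,1,*\}$, and its state is $S_i[n]=\mathbf 1\{Y_i[n]\ne *\}$. All states are independent.

Node $0$ holds a uniform $m$-bit message, and node $k$ decodes after $t$ slots. A relay's input $X_i[n]$ is a function of $Y_{i-1}[1:n-1]$. With GSI, every node also knows all past states.

**Definition 2.1 (One-bit relay).** Node $i$ is a *one-bit relay* if
$$X_i[1]=0,\qquad X_i[n+1]=f_{i,n}\big(X_i[n],Y_{i-1}[n]\big),$$
where the rules $f_{i,n}$ are fixed in advance.

*Remark 2.2:* The schedule $(f_{i,n})$ may depend on $k,m,\xi$ and the erasure probabilities, but not on the message or the states. Following it requires a slot counter. The source and the destination are unrestricted.

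Our scheme uses four rules. All of them keep the stored bit $x$ upon an erasure. Upon receiving $y\in\{0,1\}$ they store
$$\text{HOLD}: x,\qquad \text{COPY}: y,\qquad \text{NOT}: \bar y,\qquad \text{AND}: x\wedge y .$$
Under each rule, receiving $y$ several times has the same effect as receiving it once. A latch always uses COPY.

Let $t^{\rm GSI}\le t^*\le t^{\rm 1bit}$ be the least delays that give error probability below $\xi$ with GSI, with local information, and with one-bit relays, respectively. The corresponding IV is $\liminf_{k\to\infty}k/t$. Write
$$\mu_i=\frac1{1-\epsilon_i},\qquad \Lambda=\sum_{i<k}\mu_i,\qquad \Sigma^2=\sum_{i<k}\mu_i^2,\qquad \mu=\max_{i<k}\mu_i,\qquad B=m+\Big\lceil\log_2\frac1\xi\Big\rceil .$$

The *front* launched at node $i$ in slot $n$ is defined by $\theta_0(n)=n$ and
$$\theta_{j+1}(n)=1+\min\{\nu\ge\theta_j(n):S_{i+j}[\nu]=1\}.$$
It reaches node $i+j$ at time $\theta_j(n)$, which is nondecreasing in $n$. Its increments are independent geometric variables, with means $\mu_{i+j}$ and variances $\epsilon_{i+j}\mu_{i+j}^2$.

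**Lemma 2.3.** Fix all states.

(a) If two messages give the same $X_i$ before slot $n$, they give the same $X_{i+j}$ before slot $\theta_j(n)$ and, for $j\ge1$, the same $Y_{i+j-1}$ before slot $\theta_j(n)-1$. This holds for arbitrary relays, even with GSI.

(b) If nodes $i+1,\dots,i+j$ are latches, then $X_{i+j}[\nu]=X_i[n]$ whenever $\theta_j(n)\le\nu<\theta_j(n+1)$.

*Proof.* By induction it suffices to take $j=1$. For (a), link $i$ erases every slot in $[n,\theta_1(n)-1)$. For (b), the inequalities say that $n$ is the last unerased slot before $\nu$. ∎

## III. Main Results

The main result is a non-asymptotic bound with no assumption on the links.

**Theorem 3.1 (Delay with one-bit relays).** There is an absolute constant $C$ such that, for all $k,m\ge1$, all $\xi\in(0,1)$ and all erasure probabilities,
$$t^{\rm 1bit}\le\Lambda+C\big(\sqrt B\,\Sigma+B\mu\big).$$

The proof is in Section IV. Together with the converse in Theorem 3.5, it characterizes when the optimal IV is attainable.

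**Corollary 3.2 (IV with one-bit relays).** Suppose that $\Lambda/k\to\zeta<\infty$, $\inf_i\epsilon_i>0$ and $\xi\to0$. In each of the three settings, the IV equals $1/\zeta$ if and only if
$$\Big(m+\log\frac1\xi\Big)\max_{i<k}\frac1{1-\epsilon_i}=o(k).$$
It is positive if and only if the left side is $O(k)$.

*Proof.* By Theorems 3.1 and 3.5, each of the three delays is $\Lambda+\Theta(\sqrt B\Sigma+B\mu)$. Moreover $\sqrt B\Sigma\le\sqrt{B\mu\Lambda}$. ∎

For identical links, $m=\alpha k$ and $\xi=2^{-m}$, Theorem 3.1 gives an IV of at least $(1-\epsilon)/(1+2C(\sqrt\alpha+\alpha))$. Apart from the constants, this has the form of the bound obtained in [1] with GSI.

The next theorem shows how much of the bit-separation scheme has to change as the message grows.

**Theorem 3.3 (Few non-latch relays).** Let every $\epsilon_i=\epsilon$. There is $\xi_0(\epsilon)>0$ such that, for $2^{-m}\le\xi\le\xi_0$ and $0\le D<k$, the least delay among schemes with at most $D$ non-latch relays is
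$$\frac{k}{1-\epsilon}+\Theta\!\left(m\sqrt{\frac{k}{D+1}}+\sqrt{mk}\right),$$
with constants depending only on $\epsilon$. The upper bound uses one-bit relays. The lower bound holds even if the source, the destination and the $D$ relays have GSI and unlimited memory.

In this range of $\xi$, velocity $1-\epsilon$ is therefore attainable exactly when $m=o(\sqrt{k(D+1)})$. In particular, no choice of encoder and decoder takes the relays of [1] past $\sqrt k$. See Section IV and Appendix C for the proof.

Replacing the latch by another fixed rule does not help either.

**Theorem 3.4 (No schedule).** Let every $\epsilon_i=\epsilon$ be fixed. Suppose that, for each $k$, all relays are one-bit relays using the same rule $f_{i,n}=f$. If the error probability is at most $1/5$ at a time $t\le k/(1-\epsilon)+o(k)$, then $m=o(\sqrt k)$.

See Appendix D for the proof. Finally, we state the general converse.

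**Theorem 3.5 (Converse).** For every $\delta>0$ there are $c,\xi_0>0$ such that, if all $\epsilon_i\ge\delta$ and $\xi\le\xi_0$, then
$$t^{\rm GSI}\ge\Lambda+c\big(\sqrt B\,\Sigma+B\mu\big).$$

The proof, in Appendix B, is a last-passage percolation estimate. For identical servers the order $\sqrt{mk}$ is classical [14].

## IV. Achievability

We prove the following statement.

**Proposition 4.1.** There is an absolute constant $C$ such that, for every integer $1\le G\le B$, some scheme with one-bit relays has at most $2(G-1)$ non-latch relays, error probability below $\xi$, and delay at most
$$\Lambda+CB\big(\Sigma/\sqrt G+\mu\big).$$

Taking $G=B$ gives Theorem 3.1. Taking $G=\min\{B,\lfloor D/2\rfloor+1\}$ gives the upper bound of Theorem 3.3, since there $B\le2m$ and $\Sigma=\mu\sqrt k$.

### A. Stages

Cut the tandem into *stages*, the first starting at node $0$. For a stage starting at node $i$, take the largest $\ell\ge0$ with
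$$i+\ell\le k-1,\qquad \mu_i^2+\dots+\mu_{i+\ell-1}^2\le\Sigma^2/G .$$
Nodes $i+1,\dots,i+\ell$ are latches. Node $i+\ell+1$ is a *combiner*, and node $i+\ell+2$ is a *sampler*, at which the next stage starts. We stop when the sampler is node $k$ or node $k+1$. In the latter case, the destination simulates node $k+1$ and a noiseless link to it.

Unless its sampler is node $k+1$, a stage has links with $\sum\mu_j^2>\Sigma^2/G$. There are at most $G-1$ such stages. Hence there are at most $G$ stages and at most $2(G-1)$ non-latch relays.

Let $K\ge1$ be an absolute constant, chosen later, and put
$$r=\big\lceil K(\Sigma/\sqrt G+\mu)\big\rceil+1 .$$
Each node has a time origin, with $o_0=1$. Within a stage, put $\tau_j=\lceil\mu_i+\dots+\mu_{i+j-1}\rceil$ and
$$o_{i+j}=o_i+\tau_j\quad(0\le j\le\ell),\qquad o_{i+\ell+1}=o_{i+\ell},\qquad o_{i+\ell+2}=o_{i+\ell}+4r .$$
For a node with origin $o$, *frame* $a\ge0$ consists of the $8r$ slots starting at $o+8ra$. It is divided into *phases* $0,\dots,7$ of $r$ slots each. The schedule is as follows.

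- The source sends one bit throughout each frame.
- A sampler uses COPY in phase 0 and HOLD otherwise.
- A combiner uses a programmed rule $g_a$ in phase 3 of frame $a$, COPY in phase 5, and HOLD otherwise.

Thus node $i$ sends a constant bit $w_a$ during phases 1–7 of frame $a$. Let $w'_a$ be the corresponding bit of the next sampler. Call frame $a$ of the stage *clean* if both conditions below hold.

1. The fronts launched at node $i$ in slots $n=o_i+8ra+2r$ and $n=o_i+8ra+7r$ satisfy $|\theta_j(n)-n-\tau_j|<r$ for all $j\le\ell$.
2. In the combiner's frame $a$, its incoming link has an unerased slot in each of phases 3 and 5, and its outgoing link has one in phase 4.

**Lemma 4.2.** The frames of all stages are clean independently of one another, each with probability at least $1-\pi_K$, where $\pi_K=2K^{-2}+3e^{-K}$. If frames $a-1$ and $a$ are clean, then
$$w'_a=g_a(w_{a-1},w_a).\tag{1}$$

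*Proof.* By Kolmogorov's inequality, each front violates condition 1 with probability at most $(\Sigma^2/G)/(r-1)^2\le K^{-2}$. Condition 2 fails with probability at most $3(1-1/\mu)^r\le3e^{-K}$.

Since $\tau_{j+1}-\tau_j\le r$, condition 1 is determined by the states $S_{i+j}[\nu]$ with $j<\ell$ and $\nu-o_{i+j}-8ra\in[r,9r)$. These sets are disjoint for different frames. Condition 2 uses the other two links of the stage, again in disjoint slots. This proves independence.

In a clean frame, Lemma 2.3(b) shows that node $i+\ell$ sends $w_a$ throughout phases 3–5. So the combiner stores $w_{a-1}$ in phase 5 of frame $a-1$, and turns it into $g_a(w_{a-1},w_a)$ in phase 3 of frame $a$. It sends this bit in phase 4, which is the sampler's phase 0. ∎

### B. The tandem as a noisy computer

A *program* acts on a row of binary cells in steps. In each step, gates act on disjoint sets, each consisting of one cell or two adjacent cells. A gate may apply any map to its bits.

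In a noisy run, cells may be flipped just before and just after the gates of a step. A *location* is a (cell, step) pair, and $F(A)$ is the number of flips in a set $A$ of locations. The flips are *$(\lambda,p)$-sparse* if
$$\mathsf E\,e^{\lambda F(A)}\le e^{p|A|}\quad\text{for every fixed set }A.$$
No independence is assumed.

**Lemma 4.3.** There is an absolute constant $\kappa$ such that stages can run any program, using $\kappa$ frames per cell and $\kappa$ stages per step. For any $\lambda,p>0$, the resulting flips are $(\lambda,p)$-sparse if $K$ is large enough in terms of $\lambda$ and $p$.

*Proof.* Assign position $a$ to frame $a$ initially, and lower all position labels by one after every second stage. By (1), in an odd stage each position can keep its bit, negate it, take its left neighbor's bit, or take the AND of the two. In an even stage it can keep its bit or take its right neighbor's bit.

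Within an interval of positions we can therefore move the entries of a list, duplicate, delete or negate an entry, and replace two adjacent entries by their AND. With $c=\overline{x\wedge y}$, the sequence
$$(x,y)\to(x,x,y,y)\to(x,c,y)\to(x,c,c,y)\to(x\wedge c)\vee(c\wedge y)$$
computes $z=x\oplus y$. The sequence
$$(x,y)\to(x,x,y,y)\to(x,z,y)\to(x,z,z,y)\to(y,x)$$
then exchanges two entries. Hence every gate can be computed in bounded space and time. Choose an even $\kappa$ so that each gate takes at most $\kappa$ stages inside the positions allotted to its cells. Treat idle cells as identity gates.

A gate's output is correct if a set of at most $\kappa(2\kappa+1)\le3\kappa^2$ frames is clean. Otherwise it is wrong by at most one flip per cell. Each frame matters to at most two gates, and hence to at most four locations. By Lemma 4.2,
$$\mathsf E\,e^{\lambda F(A)}\le(1+\pi_Ke^{4\lambda})^{3\kappa^2|A|}.$$
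This is at most $e^{p|A|}$ for large $K$. ∎

### C. The storage program

**Proposition 4.4.** There is an absolute constant $p_0>0$ with the following property. For every $B\ge1$ there is a program with at most $60B$ cells and at least $B$ steps, an encoding of $B$ bits into its initial contents, and a decoder of its final contents. For every input, and any $(3,p_0)$-sparse flips, the decoder errs with probability at most $e^{-B}$.

*Proof sketch.* We stack simulations with parameters $s=s_0,2s_0,4s_0,\dots$. Each level removes isolated flips. When there are too many, it passes them to the next level, multiplying their number by at most $1+1/s$. These factors have a finite product, and so do the space overheads. The full proof is in Appendix A.

*Proof of Proposition 4.1.* Choose $K$ for $(3,p_0)$ in Lemma 4.3. The source pads the message to $B$ bits and encodes it as in Proposition 4.4, and the stages run the program. There are at most $G\le B$ stages, so the program does not finish early. The destination simulates the remaining stages, with all frames clean, and decodes. The error probability is at most $e^{-B}<\xi$.

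The last sampler's origin is at most $1+\Lambda+G(4r+1)$, and only frames up to $60\kappa B+G$ are needed. The delay is therefore $\Lambda+O(Br)$. ∎

## V. Comparison with Prior Works

The table compares the guarantees for identical links with fixed $\epsilon$. The last column is the delay in excess of $k/(1-\epsilon)$.

| Scheme | Relays | Range proved to attain IV $1-\epsilon$ | Excess delay |
|---|---|---|---|
| Bit separation [1] | latches | $m=k^\rho$, $\rho<\frac12$, $\log\frac1\xi=o(k^{1-2\rho})$ | $O(mk^{1/2+\delta_{\rm sep}})$ |
| GSI control [1] | queues and GSI | $m=k^\rho$, $\rho<1$, $\log\frac1\xi=o(k)$ | $o(k)$ |
| Scarlett [5] | unrestricted | $B=o(k)$ | $o(k)$ |
| This work | one bit, scheduled | $B=o(k)$ | $O(\sqrt{kB})$, optimal for small $\xi$ |

For example, take $m=k^{3/4}$ and $\xi=2^{-m}$. One-bit relays achieve the optimal excess delay $\Theta(k^{7/8})$. The optimal IV is attainable if and only if $\omega(\sqrt k)$ relays are allowed to be more than latches.

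Our constants are very large, and the scheme is not meant to be practical. We have not determined the optimal constant in the excess delay, or whether Theorem 3.4 extends to fixed automata with more than two states.

## Appendix A: Proof of Proposition 4.4

**Lemma A.1 (One level).** There are absolute constants $\gamma\ge16$ and $s_0\ge16$, with $s_0$ a power of two, for which the following holds. Let $s\ge s_0$ be a power of two, and let $P'$ be a program on $N'$ cells. Then there are maps Enc and Dec and a program $P$, with at most $(1+1/s)(N'+s^{16})$ cells and at least as many steps as $P'$, with this property.

Let $\lambda'\ge1$, and run $P$ from $\mathrm{Enc}(u)$ with $((1+2/s)\lambda',s^{-\gamma})$-sparse flips. Then Dec of its final contents equals the final contents of a run of $P'$ from $u$ with $(\lambda',(2s)^{-\gamma})$-sparse flips.

*Proof of Proposition 4.4.* By the Gilbert–Varshamov bound there is a binary code of length $10B$ with $2^B$ words and distance greater than $2B$. Let the top program leave such a codeword idle for $B$ steps.

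Put $s_j=2^js_0$ and $p_0=s_0^{-\gamma}$. Let $J\ge0$ be minimal with $s_J^\gamma\ge10B$. Apply Lemma A.1 to the top program successively with $s=s_{J-1},\dots,s_0$. Since $\sum_{j<J}s_j^{16}\le20B$ and $\prod_j(1+1/s_j)\le2$, the resulting program has at most $60B$ cells.

Also $\prod_j(1+2/s_j)\le e^{1/4}<3/2$. Hence $(3,p_0)$-sparse flips at the bottom induce $(2,1/(10B))$-sparse flips on the $10B^2$ top locations. Their total number $F$ satisfies $\mathsf Ee^{2F}\le e^B$, so $\mathsf P\{F>B\}\le e^{-B}$. If $F\le B$, nearest-codeword decoding succeeds. ∎

*Proof of Lemma A.1.* Set
$$d=s^2,\qquad h=6s^3,\qquad R=8h+1,\qquad q=s^8,\qquad Q=q^2 .$$

**Step 1: A cautious decoder.** Identify $Q$ positions with the affine plane over $\mathbb F_q$, and choose $6h\le q$ parallel classes of lines. For $v\in\{0,1\}^Q$, let $Hv$ list the parities of $v$ on these $6hq$ lines.

Given a list $\sigma$ of parities, flag each point that lies on more than $3h$ lines of parity one. If $\sigma=Hv$ and $|v|\le3h$, the flagged points are exactly the support of $v$. Indeed, two points share at most one line, so a point of the support lies on at least $3h+1$ odd lines, and any other point lies on at most $3h$.

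Let $\phi(\sigma)$ be the indicator of the flagged set if that set has at most $d$ points, and zero otherwise. Then $|\phi(\sigma)|\le d$ always, and
$$\phi(Hv)=v\ \text{ if }|v|\le d,\qquad \phi(Hv)=0\ \text{ if }d<|v|\le3h.\tag{2}$$

**Step 2: Layout and rounds.** Pad $P'$ with idle cells and split its cells into consecutive groups of $Q$. Each group is represented in $P$ by a *block* containing

- $Q$ *data cells*, with contents $x$;
- $O(hq)$ *registers* of $R$ cells each, every register representing the majority of its cells;
- $O(R^2)$ *scratch cells*.

The overhead is $O(s^{14})\le Q/s$ for large $s$, which gives the bound on the number of cells. Among the registers are $6hq$ *check registers*, representing a list $\sigma$. In each block, Enc sets $x=u$ and $\sigma=Hu$, with all cells of a register equal.

Each step of $P'$ is simulated by two *cycles*. The first pairs blocks $(1,2),(3,4),\dots$, and the second pairs $(2,3),(4,5),\dots$. A pair, or a leftover single block, during one cycle is called a *tile*. Each gate of the step is executed in the first cycle in which its cells lie in one tile. In each cycle, all other data cells get identity gates. Dec performs one more cycle of identity gates without flips, and outputs the data cells.

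A tile executes its gates one at a time, in *rounds*. A round does the following.

1. It settles the check registers, as defined in Step 3.
2. In each block it reads every data cell once, obtaining $\tilde x$. This defines $z=\phi(\sigma\oplus H\tilde x)$ and the estimate $\hat u=\tilde x\oplus z$.
3. It applies the gate to the estimates, obtaining $u^+$. It writes only the one or two data cells on which the gate acts, and sets $\sigma=Hu^+$ in each block.

Thus every data cell is written exactly once per cycle.

The words $\tilde x,z,\hat u,u^+$ are never stored in full. The list $H\tilde x$ is accumulated during reading, and only the bits on which the gate acts are kept. One pass over the points counts the flags, using $O(h^2)$ temporary registers. A second pass recomputes them to obtain $Hz$ and the required bits of $z$. Then $Hu^+$ follows by linearity. So a round is a fixed sequence of $s^{O(1)}$ instructions on $O(hq)$ registers. Every register other than a check register is set in the round before it is used.

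**Step 3: Implementing the instructions.** An *assignment* sets one cell to a function of at most $2R$ cells, computed by a circuit of size $O(R^2)$ in freshly initialized scratch cells. This size suffices for majorities. The instructions are implemented as follows.

- *Compute:* assign to each cell of a target register a fixed function of the majorities of two other registers.
- *Settle:* make $h+1$ sweeps over a register, assigning to each cell in turn the register's current majority.
- *Read:* assign a data bit to each cell of a register, and then settle that register.
- *Write:* assign the majority of a register to a data cell.

Within a tile, assignments are executed one at a time. Operands are brought together by adjacent swaps, which are then undone. Swaps only permute bits, so we can name each cell by its contents' home position, and a flip hits exactly one named cell. Tiles are padded with idle steps to a common duration, and these steps count toward their last round. Fix $\gamma\ge16$ so that every tile has at most $s^\gamma$ locations.

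An assignment is *spoiled* if one of its inputs or a scratch cell is flipped during its execution. An unspoiled assignment gives the right value. A spoiled one can damage only its target and scratch cells. Each flip spoils at most one assignment, and so makes at most two register cells wrong. A flip of a data cell never spoils a write.

Call a round *good* if it has at most $h$ flips, and *bad* otherwise. In a good round, every settle instruction has a sweep without flips, after which all cells of the register agree. Once a register has been computed or settled in a good round, at most $2h$ of its cells become wrong in that round. If the next round is good too, at most $4h<R/2$ become wrong in total. Induction over the assignments now gives two facts.

- In a good round, the check registers settle to some definite $\sigma$, and all later register computations are correct.
- If the block's preceding round was good, this $\sigma$ is the one stored by that round.

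Also, each read in a good round returns a value that the data cell held at some moment during the read. This is clear if the cell was not flipped during the read, and otherwise the cell held both values. Fix such a moment and call it the cell's *reading moment*.

**Step 4: The simulated run.** For the analysis, we define a word $u$ in each block, starting from the given input. In a good round, $u_a$ is changed to $\hat u_a$ at the reading moment of cell $a$. Such changes are *logical flips*. A bad round has none. In every round, the gate is then applied to $u$, each bit being updated when its data cell is written.

This defines a noisy run of $P'$. Indeed, within one step of $P'$, the logical flips of a cell combine into at most one flip before its gate and one after.

A *defect* is a cell with $x_a\ne u_a$. By convention, a write ends any defect at its cell, and starts a new one if the written bit is wrong. Just after its reading moment in a good round, cell $a$ is a defect exactly when $z_a=1$. Each later flip in that round starts at most one defect, either directly or by spoiling a write. Therefore
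$$\text{after a good round, }\sigma=Hu\text{ and the block has at most }d+h\text{ defects.}\tag{3}$$

A good round is *regular* for a block if it is the block's first round or follows a good round. Otherwise it is *irregular*. In a regular round, with $u$ denoting the word at its start, (3) gives $|\tilde x\oplus u|\le d+2h\le3h$. By (2), every good round falls into one of three cases.

- It is regular and $|\tilde x\oplus u|\le d$. Then $\hat u=u$, and there are no logical flips.
- It is regular and $|\tilde x\oplus u|>d$. Then $\hat u=\tilde x$, and every logical flip ends a defect.
- It is irregular. We regard $u_a$ as first set to $\tilde x_a$, which can only end a defect, and then flipped if $z_a=1$. Call the latter flips *false corrections*. There are at most $d$ per block, and each starts a defect.

Defects thus start only through flips, writes in bad rounds, and false corrections. In the cycle performed by Dec, only false corrections can occur. They occur in the first round, before any write, and every data cell is written afterwards. Hence Dec outputs the final $u$.

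**Step 5: Counting logical flips.** The *predecessors* of a tile are the tiles of the previous cycle that share a block with it. Its *window* consists of the tile, its predecessors, and their predecessors. A window has at most seven tiles, and a tile lies in at most seven windows. For a set $U$ of tiles, let $U^+$ be the union of their windows.

Every data cell is written in each cycle. So a defect present in a tile started in that tile or in a predecessor. We draw two conclusions.

*(i) If a tile's window has at most $d$ flips, the tile has no logical flips.* All rounds in the window are good, so all rounds in the tile and its predecessors are regular. Every defect present in the tile therefore stems from one of the at most $d$ flips. The first case of Step 4 always applies.

*(ii) The tiles of $U$ contain at most $(1+1/s)F(U^+)$ logical flips.* Each logical flip either ends a defect or is a false correction. Each flip starts at most one defect. A bad round starts at most two defects by writing, and leads to at most $2d$ false corrections in the next rounds of its blocks. A false correction is counted at most twice, once itself and once when its defect ends. All the flips and bad rounds involved lie in $U^+$, which contains at most $F(U^+)/h$ bad rounds. The total is at most
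$$\Big(1+\frac{2+4d}{h}\Big)F(U^+)\le\Big(1+\frac1s\Big)F(U^+).$$

**Step 6: Sparsity.** Let $A$ be a set of locations of $P'$, and let $F'(A)$ count the flips of the simulated run there. These locations are covered by a set $\mathcal T$ of at most $3|A|$ tiles, where the cycle performed by Dec is assigned to the last step.

Let $U\subseteq\mathcal T$ be the random set of those tiles that contain a logical flip. By (i), $7F(U^+)\ge d|U|$. Put $\lambda=(1+2/s)\lambda'$. By (ii) and $\lambda'\ge1$,
$$\lambda'F'(A)\le\lambda F(U^+)-\frac{F(U^+)}s\le\lambda F(U^+)-\frac{s|U|}7 .$$
For each fixed $U$, the set $U^+$ has at most $7|U|s^\gamma$ locations, so $\mathsf Ee^{\lambda F(U^+)}\le e^{7|U|}$. Summing over all possible $U$ gives
$$\mathsf E\,e^{\lambda'F'(A)}\le\sum_{U\subseteq\mathcal T}e^{(7-s/7)|U|}\le\exp\big(3e^{7-s/7}|A|\big).$$
Finally, choose $s_0$ so large that $3e^{7-s/7}\le(2s)^{-\gamma}$ for all $s\ge s_0$. ∎

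## Appendix B: Converse: Proof of Theorem 3.5

Fix the states. Let $2^{A_i(n)}$ be the number of values that $Y_i[1:n]$ takes as the message varies, and set $A_{-1}\equiv m$. Then $A_i(0)=0$ and
$$A_i(n)\le\min\{A_i(n-1)+S_i[n],\ A_{i-1}(n-1)\}.$$
The number of bits that the GSI-control scheme of [1] has moved across link $i$ obeys this recursion with equality, and so bounds $A_i(n)$ from above.

Let $T$ be that scheme's finishing time. If $T>t$, the destination of any scheme has at most $2^{m-1}$ possible observations, and errs on at least half of the messages. Hence
$$\mathsf P\{T\ge x\}\ge2\xi\quad\Longrightarrow\quad t^{\rm GSI}\ge x.\tag{4}$$

By the tandem-queue recursion [1, Appendix D], $T$ is the largest weight of an up-right path from $(0,0)$ to $(m-1,k-1)$, with independent weights $W_{j,i}\sim\mathrm{Geom}(1-\epsilon_i)$. For a set $I$ of links, put
$$Z_{j,I}=\sum_{i\in I}(W_{j,i}-\mu_i),\qquad \Sigma_I^2=\sum_{i\in I}\mu_i^2 .$$
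The moments of the geometric law give $\delta\Sigma_I^2\le\mathsf EZ_{j,I}^2\le\Sigma_I^2$ and $\mathsf EZ_{j,I}^4\le9\Sigma_I^4$. With $\beta=\delta^{3/2}/12$, the Hölder and Paley–Zygmund inequalities yield
$$\mathsf E\max\{Z_{j,I},0\}\ge2\beta\Sigma_I,\qquad \mathsf P\{Z_{j,I}\ge\beta\Sigma_I\}\ge\beta^2.\tag{5}$$

Take $\xi_0=\beta^4/2$. We show, for two integers $g\ge1$, that
$$t^{\rm GSI}-\Lambda\ge c(\sqrt g\,\Sigma+g\mu).\tag{6}$$
For each $g$ there are two cases.

- *Case 1: $2g\mu^2\le\Sigma^2$.* The first term of (6) dominates. Greedy splitting divides the links into consecutive intervals $I_1,\dots,I_g$ with $\Sigma_{I_j}^2\ge\Sigma^2/(2g)$.
- *Case 2: $2g\mu^2>\Sigma^2$.* The second term dominates up to a factor $\sqrt2$. Choose $i^*$ with $\mu_{i^*}=\mu$.

*The cost of reliability.* Let $g$ be the largest integer with $\beta^{4g}\ge2\xi$. Then $g\ge1$ and $g=\Theta(\log(1/\xi))$. We use only row $0$.

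In Case 1, (5) gives $T-\Lambda\ge\beta\sqrt{g/2}\,\Sigma$ with probability at least $\beta^{2g}$.

In Case 2, $\epsilon_{i^*}^{\,\mu}\ge\epsilon_{i^*}/e\ge\beta$. So $W_{0,i^*}\ge(g+1)\mu$ with probability at least $\beta^{g+1}$. Independently, the centered sum over the other links is nonnegative with probability at least $\beta^2$. Thus $T-\Lambda\ge g\mu$ with probability at least $\beta^{4g}$.

In both cases, (4) gives (6).

*The cost of message size.* Suppose $m\ge2$, and let $g=m-1$.

In Case 1, a path can cross each $I_j$ in either row $j-1$ or row $j$. Hence
$$T-\Lambda\ge V:=\sum_{j=1}^g\max\{Z_{j-1,I_j},Z_{j,I_j}\}.$$
The terms are independent, so $\mathsf{Var}\,V\le2\Sigma^2$. By Jensen's inequality and (5), $\mathsf EV\ge2\beta\sqrt{g/2}\,\Sigma$.

In Case 2, let $\Lambda+V$ be the weight of the path that changes rows only at link $i^*$. Then $\mathsf EV=g\mu$ and $\mathsf{Var}\,V\le\Sigma^2+g\mu^2\le3g\mu^2$.

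In both cases $(\mathsf EV)^2\ge\beta^2\,\mathsf{Var}\,V$. Cantelli's inequality gives $\mathsf P\{V\ge\mathsf EV/2\}\ge\beta^2/5\ge2\xi$, and (4) again gives (6).

The larger of the available values of $g$ is at least a constant multiple of $B$. This proves the theorem. ∎

## Appendix C: Converse: Proof of Theorem 3.3

**Lemma C.1.** Let every $\epsilon_i=\epsilon$, and suppose that $L\ge0$ consecutive relays are latches. All other nodes may have GSI. If the error probability is at most $1/5$ at a time $t\le k\mu+\Delta$, where $\Delta\ge0$, then
$$m\sqrt{L+1}\le C_\epsilon(\Delta+\sqrt k).$$

*Proof.* Let the latches be nodes $i+1,\dots,i+L$. Call slot $n$ *visible* if the fronts launched at node $i$ satisfy $\theta_L(n)<\theta_L(n+1)$.

At time $n+1$, these two fronts are at distance at most one. While they are at different nodes they use independent states, so their distance is a lazy symmetric random walk. Once they meet, they stay together. Visibility requires the walk to avoid zero for $L-1$ steps. By the reflection principle, this has probability $O_\epsilon(1/\sqrt{L+1})$.

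Put $y=10\mu\sqrt k$, $n_-=i\mu-y$ and $n_+=\lceil i\mu+\Delta+y\rceil+2$. By Chebyshev's inequality, both of the following hold with probability at least $0.98$:

- the front launched at the source in slot 1 reaches node $i$ no earlier than $n_-$;
- the front launched at node $i$ in slot $n_+$ reaches node $k$ no earlier than $t+2$.

Fix such states. By Lemma 2.3(a), the destination's observation is determined by $X_{i+L}$ before slot $\theta_L(n_+)$. Before slot $\theta_L(1)$, these bits do not depend on the message. By Lemma 2.3(b), the rest are copies of bits $X_i[n]$ with $n<n_+$ visible. Those with $n<n_-$ do not depend on the message either.

So there are at most $2^V$ possible observations, where $V$ counts the visible slots in $[n_-,n_+)$. By Markov's inequality, $V\le2\,\mathsf EV$ with probability at least $1/2$. If $2\,\mathsf EV<m$, the error probability would be at least $0.48/2>1/5$. Therefore
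$$m\le2\,\mathsf EV=O_\epsilon\big((\Delta+\sqrt k)/\sqrt{L+1}\big).\qquad∎$$

If at most $D$ relays are not latches, some run of latches has $L+1\ge k/(D+1)$. Theorem 3.5 gives $\Delta:=t-k\mu\ge c\sqrt{mk}\ge c\sqrt k$. Lemma C.1 then gives $\Delta\ge c'm\sqrt{k/(D+1)}$. These two bounds prove the lower bound of Theorem 3.3. ∎

## Appendix D: Converse: Proof of Theorem 3.4

There are finitely many rules, so by passing to subsequences we may assume that $f$ does not depend on $k$. We divide the rules into three classes.

*Latches with inversions.* Suppose $f(x,y)=y\oplus\eta$ for $y\in\{0,1\}$ and $f(x,*)=x\oplus\eta'$, with constants $\eta,\eta'$. Given the states, each relay's bit differs from that of a latch by a constant that does not depend on the message. Lemma C.1, with $L=k-1$ and GSI at the destination, gives $m=o(\sqrt k)$.

*Rules with an absorbing value.* Suppose some $x$ has $f(x,y)=x$ for all $y\in\{0,1,*\}$. The last relay changes its bit at most once, so it has at most $t$ possible output sequences. Hence $m=O(\log k)$.

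*All other rules.* We show that these cannot carry even one bit at velocity $1-\epsilon$. Extend the line indefinitely, and run two messages with the same states. Let $J_n$ be the largest index of a relay whose bits in the two runs differ in slot $n$, or $0$ if there is none. Then
$$J_{n+1}\le J_n+S_{J_n}[n].$$
Call slot $n$ a *loss* if this inequality is strict.

Suppose $J_n=i\ge1$. We claim that some prescribed values of at most four states force a loss in slot $n$ or $n+1$. If $f(\cdot,*)$ is constant, take $S_{i-1}[n]=S_i[n]=0$.

Otherwise $f(v,*)=v\oplus\eta'$. Call a value $v$ *deaf* if $f(v,0)=f(v,1)$, and let $x$ be the common bit of node $i+1$.

1. If $x$ is deaf, take $S_i[n]=1$.
2. If only $\bar x$ is deaf and $\eta'=1$, take $S_i[n]=0$ and $S_i[n+1]=1$. Unless slot $n$ is already a loss, case 1 applies in slot $n+1$.
3. If only $\bar x$ is deaf and $\eta'=0$, then $f(\bar x,0)=f(\bar x,1)=x$, because $\bar x$ is not absorbing. Hence $f(f(x,y),y)=x$ for both $y$.
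4. If neither value is deaf, then $f(v,y)=v\oplus y\oplus\eta$, because $f$ is not a latch with inversions. Hence $f(f(x,y),y\oplus\eta')=x\oplus\eta'$ for both $y$.

In cases 3 and 4, take $S_{i-1}[n]=0$, $S_i[n]=S_i[n+1]=1$ and $S_{i+1}[n+1]=0$. Then $J_{n+1}=i+1$, and the identities above give $J_{n+2}\le i$. This proves the claim.

Put $p=\min\{\epsilon,1-\epsilon\}^4$. *Mark* the pair of slots $(2j-1,2j)$ if $J_{2j-1}=0$ or the pair contains a loss. Given the past, each pair is marked with probability at least $p$. The variables $S_{J_n}[n]$ are i.i.d. with mean $1-\epsilon$. By Azuma's inequality and a union bound, with probability $1-e^{-\Omega(k)}$, every interval $I\subseteq[1,t]$ of at least $k-2$ slots satisfies
$$\sum_{n\in I}S_{J_n}[n]-\#\{\text{marked pairs inside }I\}\le(1-\epsilon-p/4)|I|.\tag{7}$$

If the destination's observations in the two runs differ, then $J$ reaches $k-1$ by slot $t$. Consider the interval from just after its preceding visit to zero until then. On it, $J$ stays positive and rises by $k-2$, and every marked pair contains a loss. So (7) gives $k-2\le(1-\epsilon-p/4)t$, which is false for large $k$.

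Thus any two messages give identical observations with probability $1-o(1)$, uniformly over the pair. Splitting the messages into pairs shows that the error probability is at least $1/2-o(1)$, contrary to the hypothesis. ∎
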